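# A SHARP CONVERSE TO THE CENTER-LIPSCHITZ ERROR ESTIMATE FOR NEWTON AND INEXACT NEWTON METHODS IN EUCLIDEAN SPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A center-Lipschitz condition at a solution gives a ball on which Newton's method obeys a quadratic error estimate. For a continuously differentiable operator in Euclidean $\mathbb R^d$, with the right-hand side varying, we determine how much larger the true ball of validity of this estimate can be. In distribution over the solutions, the answer is a factor of order $d^{1/4}$. If the estimate holds with radius $t$ outside a set of solutions of Lebesgue measure $\mu$, then the center-Lipschitz condition holds with radius $t/(600\,d^{1/4})$ outside a set of measure at most $188\mu$. Explicit smooth operators show that the order $d^{1/4}$ cannot be lowered. Both results extend to the inexact Newton method with a fixed forcing bound.

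Further examples show that the converse can fail at a single solution in the plane, and almost surely for a product measure on Hilbert space.

*2020 Mathematics Subject Classification.* 65H10, 65J15, 49M15, 28A75.

*Key words and phrases.* Inexact Newton method, Center-Lipschitz condition, Radius of convergence, Converse theorem, Dependence on the dimension.

## 1. INTRODUCTION

The subject of this paper is the local behavior of iterations for the equation

$$F(x)=F(z), \tag{1.1}$$

where $F:\mathcal D\to\mathbb R^d$ is continuously differentiable on an open set $\mathcal D\subseteq\mathbb R^d$, and $z\in\mathcal D$ is the solution to be found. Norms are Euclidean, $U(z,t)$ is the open ball, and $|A|$ is the Lebesgue measure of a set $A$.

One operator is often inverted for many right-hand sides, which represent loads, sources or measurements. It is then natural to ask whether a convergence theorem describes that particular operator well at most of the solutions. We therefore let $z$ vary in (1.1).

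We consider the inexact Newton method (INM):

$$x_{n+1}=x_n+s_n,\qquad F'(x_n)s_n=F(z)-F(x_n)+r_n\qquad(n\ge0). \tag{1.2}$$

Given $\theta\in[0,1)$, a step is *admissible* if, for some invertible $\mathcal P_n$ and some $\theta_n\ge0$,

$$\|\mathcal P_nr_n\|\le\theta_n\|\mathcal P_n(F(x_n)-F(z))\|,\qquad \theta_n\operatorname{cond}(\mathcal P_nF'(x_n))\le\theta. \tag{1.3}$$

For $\theta=0$ this is Newton's method, with iteration map $N_z(x)=x-F'(x)^{-1}(F(x)-F(z))$.

Let $K$ be a Lipschitz constant of $F'(z)^{-1}F'$. The radius $2/(3K)$ for Newton's method is due to Rheinboldt [13] and to Traub and Woźniakowski [16]. Inexact steps are treated in [6], [8], [12]. Argyros and Hilout [2] also use the center-Lipschitz constant $K_0\le K$. With $e_n=\|x_n-z\|$, they obtain the estimate and the radius

$$e_{n+1}\le\Big(\theta+\frac{(1+\theta)Ke_n}{2(1-K_0e_n)}\Big)e_n,\qquad \sigma_0=\frac{2(1-\theta)}{2(1-\theta)K_0+(1+\theta)K},$$

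provided their conditions hold on $U(z,\sigma_0)$. Later refinements compute the constants on restricted domains [1]. The factor in parentheses is convex in $e_n$, so for $t=\sigma_0$ their result gives

$$e_{n+1}\le\Big(\theta+(1-\theta)\frac{e_n}{t}\Big)e_n\qquad\text{whenever } e_n<t. \tag{1.4}$$

To measure how far such results can be improved, we compare two radii. In both definitions $\sup\emptyset=0$.

* $\rho_\theta(z)$ is the supremum of the $t>0$ such that $U(z,t)\subseteq\mathcal D$, $F'$ is invertible on $U(z,t)$, and every admissible step from every point of $U(z,t)$ satisfies (1.4). For $\theta=0$ we write $\rho_N(z)$, and (1.4) becomes
$$\|N_z(x)-z\|\le\|x-z\|^2/t\qquad(x\in U(z,t)). \tag{1.5}$$
* $\rho_C(z)$ is the supremum of the $t>0$ such that $U(z,t)\subseteq\mathcal D$, $F'(z)$ is invertible, and
$$\|F'(z)^{-1}(F'(x)-F'(z))\|\le\|x-z\|/t\qquad(x\in U(z,t)). \tag{1.6}$$

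No theorem with conclusion (1.4), whatever its hypotheses, can give a radius above $\rho_\theta$. On the other side, a standard computation gives $\rho_N\ge\frac25\rho_C$ without using $K$. The use of a center condition alone goes back at least to the semilocal analysis in [9].

The optimality results in [7], [16], [17] exhibit one extremal operator in a class. We prove a converse for *every* operator: in distribution over $z$, the radius $\rho_\theta$ exceeds $\rho_C$ by at most a constant times $d^{1/4}$ (Theorem 2.1). We then construct operators that attain this order for each fixed $\theta$ (Theorem 2.2).

The closest earlier results are converses of Taylor's theorem. A quadratic remainder bound at *all* points forces a Lipschitz derivative; see [3] for the constants. Pointwise remainder bounds on measurable sets are classically studied through density points [4], [15, Ch. VIII], and the last assertion of Theorem 2.1 is proved in that way. To our knowledge, the quantitative converse and its dependence on $d$ are new.

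## 2. CONVERSE CONVERGENCE ANALYSIS OF (INM)

The main result is inequality (2.2) below. The direct estimates (2.1) are routine and are included for comparison.

**Theorem 2.1.** *Let $\mathcal D\subseteq\mathbb R^d$ be open, let $F:\mathcal D\to\mathbb R^d$ be continuously differentiable, and let $\theta\in[0,1)$. At every point of $\mathcal D$,*

$$\frac25\rho_C\le\rho_N,\qquad \frac{1-\theta}{1+\theta}\,\rho_N\le\rho_\theta\le\rho_N. \tag{2.1}$$

*Conversely, for all $t>0$ and $\lambda\ge1$,*

$$\Big|\Big\{z\in\mathcal D:\rho_C(z)<\frac{t}{600\lambda}\Big\}\Big|\le69\,e^{d/\lambda^4}\,\big|\{z\in\mathcal D:\rho_\theta(z)<t\}\big|. \tag{2.2}$$

*Moreover, $\rho_C(z)>0$ for almost every $z$ with $\rho_\theta(z)>0$.*

*Proof.* The property defining each radius passes to smaller $t$, to increasing limits in $t$, and to limits in $z$. So a radius is at least $t$ exactly when its property holds for $t$, and the set of such $z$ is closed in $\mathbb R^d$.

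**Step 1: the direct estimates.** Put $e=\|x-z\|$. If (1.6) holds and $e<t$, the Banach lemma shows that $F'(x)$ is invertible, and

$$\|N_z(x)-z\|=\Big\|F'(x)^{-1}\int_0^1\big(F'(x)-F'(z+\tau(x-z))\big)(x-z)\,d\tau\Big\|\le\frac{3e^2}{2(t-e)}.$$

For $e<2t/5$ this is at most $5e^2/(2t)$. Hence $\rho_N\ge\frac25\rho_C$.

Condition (1.3) implies $\|F'(x_n)^{-1}r_n\|\le\theta\|N_z(x_n)-x_n\|$. Every such residual is admissible, with $\mathcal P_n=F'(x_n)^{-1}$. The largest error after an admissible step from $x$ is therefore

$$W=\|N_z(x)-z\|+\theta\|N_z(x)-x\|.$$

By the triangle inequality,

$$(1-\theta)\|N_z(x)-z\|\le W-\theta e\le(1+\theta)\|N_z(x)-z\|.$$

This gives the rest of (2.1).

It now suffices to prove the remaining assertions for $\rho_N$. Replacing $F$ by $x\mapsto F(tx)$, we may assume $t=1$. Set

$$E=\{\rho_N\ge1\},\qquad\Omega=\mathcal D\setminus E,\qquad L=600\lambda,\qquad\delta=\frac{84}{L^2},\qquad s=60\delta.$$

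We may assume $E\neq\emptyset$. Direct calculation gives

$$\delta\le\frac1{4050},\qquad s^2\le\delta,\qquad 2048s^2\le\lambda^{-4}. \tag{2.3}$$

Since $U(z,1)\subseteq\mathcal D$ for $z\in E$, we also have

$$\{y:0<\operatorname{dist}(y,E)<1\}\subseteq\Omega. \tag{2.4}$$

**Step 2: where the center condition fails, $E$ is thin.** For $j\ge1$ and $R=2^{-j}$, let $G_j$ be the closed set of all $z\in E$ for which some unit vector $\nu$ satisfies

$$|\nu\cdot(y-z)|\le\frac{\|y-z\|^2}{R}+\delta R\qquad\text{for all }y\in E. \tag{2.5}$$

Geometrically, $E$ passes between two balls that almost touch at $z$. We claim that

$$E\cap\{\rho_C<1/L\}\subseteq\bigcup_jG_j. \tag{2.6}$$

Let $z$ belong to the left-hand side. There is a point $x$ with $0<h=\|x-z\|<1/L$ and $\|F'(z)^{-1}F'(x)-I\|>Lh$. Put $T=F'(x)^{-1}F'(z)$ and $a=\|T-I\|$. Then $a>Lh/2$, since otherwise $\|T^{-1}-I\|\le a/(1-a)\le Lh$.

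For $y\in E\cap U(z,1/2)$ we have $N_y(x)-N_z(x)=T(N_y(z)-z)$, and hence

$$(T-I)(y-z)=(N_y(x)-y)-(N_z(x)-z)-T(N_y(z)-y).$$

Estimate (1.5), with $t=1$, applies to all three Newton errors. Let $\nu$ be a unit right singular vector of $T-I$ for the singular value $a$. Then

$$a|\nu\cdot(y-z)|\le\|y-x\|^2+h^2+(1+a)\|y-z\|^2\le(3+a)\|y-z\|^2+3h^2.$$

Since $a>Lh/2$ and $Lh<1$, it follows that

$$|\nu\cdot(y-z)|\le\frac{7}{Lh}\|y-z\|^2+\frac{6h}{L}.$$

This last inequality is trivial when $\|y-z\|\ge1/2$, so it holds for all $y\in E$. Choosing $R=2^{-j}\in(Lh/14,\,Lh/7]$ gives (2.5), and (2.6) follows.

We can already prove the last assertion of the theorem. By (2.5), the set $E\cap U(z,\sqrt\delta R)$ lies in a slab of width $4\delta R$. If $z\in E$ and $\rho_C(z)=0$, this happens for arbitrarily small $\delta$, with $R<1$. So $z$ is not a density point of $E$, and such points form a null set. Taking the union over $t=1,\frac12,\frac13,\dots$ proves the assertion.

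**Step 3: reduction to one scale.** To prove (2.2), we may assume $|\Omega|<\infty$. Let $\gamma_\tau$ be the centered Gaussian density with covariance $\tau I$. We use the maximal inequality for the heat semigroup (see [14, Chs. III and IV] and [5, §1]): in every dimension,

$$\Big\|\sup_{\tau>0}\gamma_\tau*|f|\Big\|_{L^2}\le2\|f\|_{L^2}.$$

By Chebyshev's inequality, the set $B=\{\sup_\tau\gamma_\tau*1_\Omega>1/4\}$ satisfies $|B|\le64|\Omega|$. Put

$$\Omega_j=\{y:s2^{-j-1}\le\operatorname{dist}(y,E)\le s2^{-j}\}.$$

By (2.4) these sets lie in $\Omega$. Each point belongs to at most two of them. We shall prove that

$$|A|\le2e^{d/\lambda^4}|\Omega_j|\qquad\text{for every compact }A\subseteq G_j\setminus B. \tag{2.7}$$

By inner regularity and (2.6), this yields

$$|\{\rho_C<1/L\}|\le|\Omega|+|B|+\sum_j|G_j\setminus B|\le(65+4e^{d/\lambda^4})|\Omega|,$$

which implies (2.2).

Fix $j$ and a nonempty $A$, and dilate all sets by $2^j$. Inclusion (2.4) and the definition of $B$ remain valid. Now (2.5) holds on $A$ with $R=1$, and $\Omega_j=\{s/2\le\operatorname{dist}(\cdot,E)\le s\}$.

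**Step 4: two injective volume-preserving maps.** Moving each point of $A$ a distance $s$ along its vector $\nu$ carries it into $\Omega_j$, but different points may collide. We prevent collisions by adding a second variable $v\in\mathbb R^d$.

Choose a finite set $M\subseteq A$ such that every point of $A$ is within $\sqrt\delta$ of $M$. For $m\in M$, choose a vector $\nu_m$ satisfying (2.5) at $m$. Let $\mathcal I$ consist of all pairs $(m,\nu_m)$ and $(m,-\nu_m)$. For $(m,\nu)\in\mathcal I$ and $y,z\in E$, two applications of (2.5) give

$$|\nu\cdot(y-z)|\le\|y-m\|^2+\|z-m\|^2+2\delta\le3\|z-m\|^2+2\|y-z\|^2+2\delta. \tag{2.8}$$

To each $(z,v)\in\mathbb R^{2d}$, assign as its *label* the pair $(m,\nu)\in\mathcal I$ that maximizes

$$\phi_{m,\nu}(z,v)=\nu\cdot v-4\|z-m\|^2.$$

Any two of these functions differ by a nonconstant affine function. Ties therefore occur only on a null set, which we discard. For $\sigma\in\{s,-s\}$, define

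$$\Phi_\sigma(z,v)=(Y_\sigma,V_\sigma),\qquad Y_\sigma=z+\sigma\nu,\qquad V_\sigma=v+8\sigma(Y_\sigma-m), \tag{2.9}$$

where $(m,\nu)$ is the label of $(z,v)$. This is one step of the symplectic Euler method [10] for the Hamiltonian $\phi_{m,\nu}$. On the set of points with a given label, $\Phi_\sigma$ is affine with determinant $1$.

Suppose $(z,v)$ and $(z',v')$ have different labels $(m,\nu)$ and $(m',\nu')$. Add the inequalities

$$\phi_{m,\nu}(z,v)>\phi_{m',\nu'}(z,v),\qquad \phi_{m',\nu'}(z',v')>\phi_{m,\nu}(z',v')$$

to obtain

$$(\nu-\nu')\cdot(v-v')+8(m-m')\cdot(z-z')>0. \tag{2.10}$$

If the two points had the same image, then $z-z'=-\sigma(\nu-\nu')$ and $v-v'=8\sigma(m-m')$. The left-hand side of (2.10) would then vanish. Hence $\Phi_\sigma$ is injective and preserves Lebesgue measure.

**Step 5: comparison of weights.** Let $\gamma=\gamma_{\delta/(4d)}$, and set

$$\Gamma=\{(z,v):z\in A,\ \|v\|^2\le\delta,\ z+v\in E\}.$$

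Fix $z\in A$. The set $\{\|v\|^2>\delta\}$ has $\gamma$-measure at most $1/4$, by Markov's inequality. So does the set $\{v:z+v\in\Omega\}$, because $z\notin B$. In view of (2.4),

$$\int_\Gamma\gamma(v)\,dz\,dv\ge\frac{|A|}2. \tag{2.11}$$

Let $(z,v)\in\Gamma$ have label $(m,\nu)$. The maximal value $\phi_{m,\nu}(z,v)$ is at least $-4\delta$, since $M$ has a point within $\sqrt\delta$ of $z$ and both signs are available. On the other hand, (2.8) with $y=z+v$ gives $\nu\cdot v\le3\|z-m\|^2+4\delta$. Together these imply

$$\|z-m\|^2\le8\delta,\qquad\nu\cdot v\le28\delta. \tag{2.12}$$

We claim that $Y_\sigma\in\Omega_j$. Clearly $\operatorname{dist}(Y_\sigma,E)\le s$. Suppose $y\in E$ and $\|y-Y_\sigma\|<s/2$. Then $|\nu\cdot(y-z)|>30\delta$ and $\|y-z\|<90\delta$. But (2.8), (2.12) and (2.3) give

$$|\nu\cdot(y-z)|\le26\delta+16200\delta^2\le30\delta,$$

a contradiction. By Step 4, we conclude that

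$$\int_\Gamma\gamma(V_\sigma)\,dz\,dv\le\int_{\Omega_j\times\mathbb R^d}\gamma(V)\,dY\,dV=|\Omega_j|. \tag{2.13}$$

Finally, $V_{\pm s}=v+8s^2\nu\pm8s(z-m)$. The terms of first order in $s$ cancel when we average over the two signs:

$$\begin{aligned}\frac{\|V_s\|^2+\|V_{-s}\|^2}{2}&=\|v\|^2+16s^2\,\nu\cdot v+64s^4+64s^2\|z-m\|^2\\&\le\|v\|^2+1024s^2\delta.\end{aligned}$$

Since $\gamma(v)$ is proportional to $\exp(-2d\|v\|^2/\delta)$, we get

$$\gamma(v)\le e^{2048s^2d}\sqrt{\gamma(V_s)\gamma(V_{-s})}\le e^{d/\lambda^4}\,\frac{\gamma(V_s)+\gamma(V_{-s})}{2}.$$

Integrating over $\Gamma$ and using (2.11) and (2.13) gives (2.7). $\square$

The next theorem shows that the exponent $d/\lambda^4$ has the right order.

**Theorem 2.2.** *There is an absolute constant $C_0\ge1$ with the following property. For all integers $d\ge1$ and $k\ge3$, there are an open cube $\mathcal D\subset\mathbb R^d$ and a $C^\infty$ operator $F:\mathcal D\to\mathbb R^d$, with $\|F'-I\|\le1/70$, such that*

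$$\rho_N(z)\ge1\qquad\text{and}\qquad\rho_C(z)\le C_0/k \tag{2.14}$$

*for all $z\in\mathcal D$ outside a set of measure at most $7e^{-d/(2k^4)}|\mathcal D|$.*

*Proof.* Fix smooth functions $\psi,\chi$ on $\mathbb R$, independent of $d$ and $k$, such that:

* $\psi(\tau)=\tau$ for $|\tau|\le1$, and $\psi(\tau)=0$ for $|\tau|\ge2$;
* $\chi=0$ on $(-\infty,1/2]$, and $\chi=1$ on $[3/4,\infty)$.

Let $b\ge1$ bound $\|\psi\|_\infty\|\chi\|_\infty$, $\|\psi'\|_\infty\|\chi\|_\infty$ and $\|\psi\|_\infty\|\chi'\|_\infty$. Put $a=1/(140b)$, and let $\mathbf e$ be the first coordinate vector. On $\mathbb R^d$, define

$$S(x)=\frac1d\sum_{i=1}^d\cos(\sqrt d\,x_i),\qquad u(x)=k^{-2}\psi(k^2S(x))\,\chi(S(kx)),$$

$$F(x)=x+a\,u(x)\,\mathbf e. \tag{2.15}$$

We have $\|\nabla S\|\le1$, $\|\nabla^2S\|\le1$, and

$$\nabla u(x)=\psi'(k^2S(x))\chi(S(kx))\nabla S(x)+k^{-1}\psi(k^2S(x))\chi'(S(kx))(\nabla S)(kx). \tag{2.16}$$

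Thus $\|F'-I\|\le2ab=1/70$, and $\|F'(x)^{-1}\|\le2$.

For almost every $z$, let $m$ be the nearest point of the lattice $\frac{2\pi}{k\sqrt d}\mathbb Z^d$. Then $\|m-z\|\le\pi/k$ and $S(km)=1$. Call $z$ *typical* if

$$|S(z)|\le k^{-2},\qquad S(kz)\le\tfrac14,\qquad|S(m)|\le k^{-2},\qquad\|\nabla S(m)\|^2\ge\tfrac14. \tag{2.17}$$

Let $z$ be typical. Then $u$ vanishes near $z$, so $F'(z)=I$ and

$$N_z(x)-z=-a\big(u(x)+\nabla u(x)\cdot(z-x)\big)F'(x)^{-1}\mathbf e.$$

This is zero unless $x\in\operatorname{supp}u$. For such $x$ we have $|S(x)|\le2k^{-2}$ and $S(kx)\ge1/2$. Consequently, $h=\|x-z\|$ satisfies $h\ge1/(4k)$, and Taylor's formula for $S$ gives

$$|\nabla S(x)\cdot(z-x)|\le3k^{-2}+h^2/2.$$

Using (2.16), we obtain

$$|u(x)+\nabla u(x)\cdot(z-x)|\le b\Big(\frac4{k^2}+\frac{h^2}2+\frac hk\Big)\le69b\,h^2. \tag{2.18}$$

Hence $\|N_z(x)-z\|\le\|x-z\|^2$ for all $x$. So $\rho_N(z)\ge1$ whenever $U(z,1)\subseteq\mathcal D$.

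On the other hand, (2.16) and (2.17) give $\nabla u(m)=\nabla S(m)$. Therefore

$$\|F'(m)-F'(z)\|\ge a/2,\qquad\|m-z\|\le\pi/k. \tag{2.19}$$

Thus (1.6) fails for every $t>2\pi/(ak)$. We take $C_0=2\pi/a$.

It remains to count the typical points. Let $z$ be uniform in $\mathcal D=(0,2\pi n/\sqrt d)^d$, where $n$ is a positive integer. Modulo $2\pi$, the angles $\sqrt d\,z_i$ are independent and uniform, and so are the angles $k\sqrt d\,z_i$. The angles $\sqrt d\,m_i$ are independent and uniform on the multiples of $2\pi/k$. In all three cases the cosine has mean $0$. Since $k\ge3$, the variable $\sin^2(\sqrt d\,m_i)$ has mean $1/2$.

We use Hoeffding's inequality [11]. An average of $d$ independent variables, each ranging over an interval of length $\ell$, deviates from its mean by at least $\eta$ in a given direction with probability at most $e^{-2d\eta^2/\ell^2}$. So (2.17) fails with probability at most

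$$4e^{-d/(2k^4)}+e^{-d/32}+e^{-d/8}\le6e^{-d/(2k^4)}. \tag{2.20}$$

Finally, choose $n$ so large that $U(z,1)\not\subseteq\mathcal D$ has probability at most $e^{-d/(2k^4)}$. $\square$

**Remark 2.3.** Apply Theorem 2.2 with $k=\lfloor600C_0\lambda\rfloor+1$. For $\theta=0$, it shows that any factor that can replace $69e^{d/\lambda^4}$ in (2.2) is at least

$$\tfrac17e^{cd/\lambda^4}-1,$$

where $c>0$ is absolute. By (2.1), the same holds for each $\theta\in(0,1)$, with $c$ depending on $\theta$. We have not optimized the numerical constants.

Of the two constants used in [2], only $K_0$ admits a converse. To see this, let $\mathcal D=(0,1)$ and $F'(x)=1+\int_0^xw$, where $w\ge0$ is integrable and essentially unbounded on every interval. No finite $K$ exists near any solution. Yet $F'$ is differentiable almost everywhere, so $\rho_C$ and $\rho_\theta$ are positive almost everywhere.

Our results concern estimate (1.4). Convergence alone has no such converse. If $\|F'-I\|\le1/4$ on $\mathbb R^d$, then every Newton step multiplies the error by at most $2/3$. For $d=1$, such an $F'$ can be a Weierstrass function that is center-Lipschitz at no point.

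Two choices of $\lambda$ deserve mention. In both, $0<|\mathcal D|<\infty$, and we assume that $\rho_\theta\ge t$ outside a fraction $\alpha\in(0,1)$ of $\mathcal D$.

**Case 1: (A fixed exceptional fraction)** Take $\lambda=d^{1/4}$ in (2.2). Then

$$\rho_C\ge\frac{t}{600\,d^{1/4}}\qquad\text{outside a fraction at most }188\alpha.$$

In the other direction, let $d\ge162\log(7/\alpha)$, and take $k=\lfloor(d/(2\log(7/\alpha)))^{1/4}\rfloor$. Outside a fraction at most $\alpha$, operator (2.15) satisfies

$$\rho_\theta\ge\frac{1-\theta}{1+\theta},\qquad\rho_C\le2C_0\Big(\frac{2\log(7/\alpha)}{d}\Big)^{1/4}. \tag{2.21}$$

So for fixed $\theta$ and fixed small $\alpha$, the largest possible gain over the center-Lipschitz radius has exact order $d^{1/4}$.

**Case 2: (A very small exceptional fraction)** Take $\lambda=\max\{1,(2d/\log(1/\alpha))^{1/4}\}$. Then $\rho_C\ge t/(600\lambda)$ outside a fraction at most $69\sqrt\alpha$. This matches the logarithm in (2.21). For $\alpha\le e^{-2d}$, the loss in the radius no longer depends on the dimension.

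We end by showing that exceptional solutions do occur, and that finite dimension is needed.

**Example 2.4.** Let $d=2$, and let $\zeta\not\equiv0$ be smooth with compact support in $(1,2)\times(-1,1)$. Define

$$F(x)=x+u(x)\mathbf e,\qquad u(x)=\sum_{j\ge1}4^{-j}\zeta(2^jx_1,3^jx_2).$$

The terms have disjoint supports. On the $j$-th support, $\|x\|$ has order $2^{-j}$, the maximum of $\|\nabla u\|$ has order $(3/4)^j$, and

$$|u(x)|+|x\cdot\nabla u(x)|=O(4^{-j}).$$

Hence $F$ is continuously differentiable, $F'(0)=I$ and $\rho_N(0)>0$, whereas $\rho_C(0)=0$.

**Example 2.5.** The definitions of the radii make sense in a Hilbert space. For $j\ge3$, let $u_j$ be the function $u$ in (2.15) with $d=j^5$ and $k=j$. On the Hilbert sum $\mathcal X=\bigoplus_{j\ge3}\mathbb R^{j^5}$, define $F$ blockwise by

$$F(x)^{(j)}=x^{(j)}+a\,j^{-2}u_j(jx^{(j)})\,\mathbf e.$$

The $j$-th block of $F'-I$ has norm at most $1/(70j)$. The finite truncations of $x\mapsto F(x)-x$ converge uniformly together with their derivatives, so $F$ is continuously Fréchet-differentiable.

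Choose the vectors $jz^{(j)}$ independently and uniformly in the cubes $(0,2\pi j^{-5/2})^{j^5}$. Then $\|z^{(j)}\|\le2\pi/j$, so $z\in\mathcal X$. By (2.20) and the Borel–Cantelli lemma, almost surely all but finitely many of the vectors $jz^{(j)}$ are typical.

For such $z$, estimate (2.18) bounds the Newton error in each typical block by $\|x^{(j)}-z^{(j)}\|^2$. The finitely many other blocks have bounded second derivatives. Hence $\rho_N(z)>0$.

By (2.19), however, for all large $j$ a displacement of length at most $\pi/j^2$ in the $j$-th block changes $F'$ by at least $a/(2j)$. Hence $\rho_C(z)=0$. For almost every solution under this measure, Newton's method satisfies a local quadratic estimate, although no center-Lipschitz constant exists.

## REFERENCES

1. I.K. Argyros, S. George, On the convergence of Newton-like methods using restricted domains, *Numer. Algorithms* 75 (2017), 553–567.
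2. I.K. Argyros, S. Hilout, Local convergence analysis of inexact Newton-like methods, *J. Nonlinear Sci. Appl.* 2 (2009), 11–18.
3. G.O. Berger, P.-A. Absil, R.M. Jungers, Yu. Nesterov, On the quality of first-order approximation of functions with Hölder continuous gradient, *J. Optim. Theory Appl.* 185 (2020), 17–33.
4. A.P. Calderón, A. Zygmund, Local properties of solutions of elliptic partial differential equations, *Studia Math.* 20 (1961), 171–225.
5. L. Deleaval, O. Guédon, B. Maurey, Dimension free bounds for the Hardy–Littlewood maximal operator associated to convex sets, *Ann. Fac. Sci. Toulouse Math.* 27 (2018), 1–198.
6. R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.* 19 (1982), 400–408.
7. O.P. Ferreira, Local convergence of Newton's method in Banach space from the viewpoint of the majorant principle, *IMA J. Numer. Anal.* 29 (2009), 746–759.
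8. O.P. Ferreira, M.L.N. Gonçalves, Local convergence analysis of inexact Newton-like methods under majorant condition, *Comput. Optim. Appl.* 48 (2011), 1–21.
9. J.M. Gutiérrez, M.A. Hernández, Newton's method under weak Kantorovich conditions, *IMA J. Numer. Anal.* 20 (2000), 521–532.
10. E. Hairer, C. Lubich, G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, Berlin, 2006.
11. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963), 13–30.
12. B. Morini, Convergence behaviour of inexact Newton methods, *Math. Comp.* 68 (1999), 1605–1613.
13. W.C. Rheinboldt, An adaptive continuation process for solving systems of nonlinear equations, *Banach Center Publ.* 3 (1978), 129–142.
14. E.M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Princeton University Press, 1970.
15. E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
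16. J.F. Traub, H. Woźniakowski, Convergence and complexity of Newton iteration for operator equations, *J. ACM* 26 (1979), 250–258.
17. X.H. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, *IMA J. Numer. Anal.* 20 (2000), 123–134.
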